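# Convergence of Stochastic Decomposition in Two-stage Stochastic Linear Programming: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

The main convergence theorem of Sen and Liu asserts that the incumbents of regularized Stochastic Decomposition (SD) converge to an optimal solution with probability one whenever the proximal parameter satisfies $\rho\ge1$. That statement cannot be proved as it stands: we show that it fails on a one-dimensional newsvendor instance for every constant $\rho$. We then give a short, self-contained proof of a corrected theorem. We work under the standing assumptions of SD (compact feasible set, bounded data, basic dual solutions, and fixed, relatively complete, non-negative recourse), with rules that do not lower $\rho$ after a rejected candidate. If $\rho$ is bounded, every accumulation point of the incumbents is optimal, so they converge when the optimum is unique. If $\rho$ grows like the number of incumbent changes raised to a power in $(1/2,1]$, they converge to an optimal solution without any uniqueness assumption. Both results hold with probability one, and the range of powers is sharp. No earlier convergence result for SD is used.

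*Key words:* Stochastic Linear Programming, Stochastic Decomposition, Proximal Methods, Almost Sure Convergence

## 1. Introduction

A sampling-based algorithm may estimate the optimal value accurately while its recommended decision continues to wander. This paper studies when the decisions produced by Stochastic Decomposition (SD) settle down. The model is the two-stage stochastic linear program

$$\min\ f(x)=c^\top x+E[h(x,\tilde\omega)]\quad\text{s.t. } x\in X=\{x: Ax\le b\}\subseteq\mathbb R^{n_1},\tag{1}$$

where

$$h(x,\omega)=\min\{d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}.\tag{2}$$

We write $f^*$ for the optimal value of (1) and $X^*$ for its set of optimal solutions.

SD is due to Higle and Sen (1991). For its regularized version, Higle and Sen (1994) proved that, with probability one, the incumbents $\hat x^k$ have a subsequence whose accumulation points are optimal (see also Yakowitz (1994)). Theorem 1 of Sen and Liu (2016) asserts that a proximal parameter $\rho\ge1$ gives the following stronger conclusion, even when $X^*$ has more than one point.

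> **(C)** With probability one, the whole sequence $\{\hat x^k\}$ converges to a point of $X^*$.

Their argument has three layers: a consistency theorem from the 1991 paper, the subsequence theorem from the 1994 paper, and a count of crossings between two subsequences. The last layer contains an error, and the assertion is false in that generality. We therefore cannot prove it literally. We prove (C) for bounded $\rho$ when the optimum is unique, and for suitably growing $\rho$ whether or not it is unique. In both cases $\rho$ is not lowered after a rejection. One elementary lemma and one pathwise argument replace all three layers. We do not treat Theorems 2 and 3 of Sen and Liu, which concern compromise decisions.

Among related results, Liu and Sen (2020) obtain convergence rates for SD on quadratic models through a contraction property. Birge et al. (2023) bound the work that an inexact regularized L-shaped method needs to reach a neighborhood of optimality. Our counterexample is closest in spirit to that of Kong (2026), in which mini-batch subgradient iterates wander across a flat optimal interval. We know of no earlier counterexample for SD.

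Section 2 presents the algorithm and the counterexample, section 3 states the corrected theorem, and Appendix A contains the proofs. Four questions guide the discussion.

1. Is $\rho\ge1$ enough for (C)?
2. What is true when $\rho$ is constant or bounded?
3. How can (C) be secured when the optimum is not unique?
4. Which features of SD does a convergence proof need?

## 2. Motivation: SD on a Newsvendor Instance

### 2.1. Stochastic Decomposition (SD)

We use the algorithm in section 3.1 of Sen and Liu (2016), with the iteration index of $\rho$ made explicit. It maintains an incumbent $\hat x^k$, a set $V_k$ of dual solutions, and an approximation

$$f_k(x)=c^\top x+\max_{j\in J_k}h_{j,k}(x),$$

whose *pieces* $h_{j,k}$ are affine. Fix $r\in(0,1)$ and $\hat x^0\in X$. Let $V_0=\emptyset$, and let $f_0$ have the single piece $0$. Iteration $k\ge1$ is as follows.

1. (Candidate). Choose $\rho_k\ge1$ and compute
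$$x^k=\operatorname*{argmin}_{x\in X}\Big\{f_{k-1}(x)+\frac{\rho_k}{2}\|x-\hat x^{k-1}\|^2\Big\}.\tag{3}$$
The predicted decrease is $\delta_k=f_{k-1}(\hat x^{k-1})-f_{k-1}(x^k)$.

2. (Sampling). Draw an outcome $\omega^k$ of $\tilde\omega$, independently of the past. Find an optimal dual solution $\pi_k$ of (2) at $(x^k,\omega^k)$, and put $V_k=V_{k-1}\cup\{\pi_k\}$.

3. (Old Pieces). Pieces whose multiplier in (3) is zero may be deleted. Multiply all remaining pieces by $(k-1)/k$.

4. (New Pieces). For each $w\in\{x^k,\hat x^{k-1}\}$, add the piece
$$x\mapsto\frac1k\sum_{i=1}^k\pi_{i,k}^\top[\xi(\omega^i)-C(\omega^i)x],\qquad \pi_{i,k}\in\operatorname*{argmax}_{\pi\in V_k}\ \pi^\top[\xi(\omega^i)-C(\omega^i)w].\tag{4}$$

5. (Incumbent Test). *Accept* the candidate, setting $\hat x^k=x^k$, if
$$f_k(x^k)<f_k(\hat x^{k-1})-r\delta_k.\tag{5}$$
Otherwise *reject* it, setting $\hat x^k=\hat x^{k-1}$.

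All choices are measurable functions of the outcomes drawn so far. In particular, $x^k$ is determined before $\omega^k$ is drawn.

### 2.2. An Instance with Oscillating Incumbents

Let $X=[-1,1]$ and $c=0$, let $\tilde\omega=\pm2$ with equal probabilities, and let

$$h(x,\omega)=\min\{y_1+y_2:\ y_1-y_2=\omega-x,\ y\ge0\}=|\omega-x|.\tag{6}$$

The recourse is fixed, complete and non-negative, and both $X$ and the set of outcomes are compact. Thus all the hypotheses of Sen and Liu hold. Since $f\equiv2$ on $X$, we have $X^*=X$.

**Proposition 1.** *Apply SD to (6), with $1\le\rho_k\le\kappa\sqrt k$ for some constant $\kappa$. With probability one, $\hat x^k=1$ infinitely often and $\hat x^k=-1$ infinitely often. In particular, (C) fails for every constant $\rho\ge1$.*

**Proof.** See Appendix A.

The reason is that the slope of the sample average is of order $k^{-1/2}$ and can keep its sign for about $k$ iterations. This is long enough to carry the incumbent across $X$.

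**Remark 1.** Sen and Liu deduce in their (24) that the average squared change of the incumbent tends to zero. After their (26), they assert that a non-convergent sequence must jump between separated sets at a positive fraction of its changes. This overlooks slow drift. In instance (6), the step lengths tend to zero with probability one, yet the sequence does not converge.

## 3. Convergence Concepts in Stochastic Decomposition

We first isolate the information needed from sampling. The convergence argument is then deterministic.

**Assumptions.**

1. The set $X$ is nonempty and compact, and $\xi$ and $C$ are bounded on the outcome set $\Omega$.
2. The data $D$ and $d$ are deterministic, and $0\le h(x,\omega)<\infty$ on $X\times\Omega$, after removal of a null set of outcomes.
3. The dual solutions returned for (2) belong to a fixed finite set $V$ of dual feasible vectors, as is the case for basic solutions.
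4. If $x^k$ is rejected, then $\rho_{k+1}\ge\rho_k$.

Assumptions 1–3 describe the usual setting of SD. Assumption 4 is the customary rule in bundle methods and includes every constant $\rho$. Sen and Liu leave their update rule unspecified. Our positive results do not cover rules that lower $\rho$ after a rejection.

### 3.1. Accuracy of the Approximations

**Lemma 1.** *Under assumptions 1–3, with probability one there are a continuous function $g\le f$ on $X$ and a constant $B$, both depending on the sample path, with the following properties. Put $\epsilon_k=B\sqrt{\log(k+1)/k}$. Then*

*a) $f_k\le f+\epsilon_k$ on $X$ for all $k\ge1$;*

*b) $f_k(\hat x^k)\ge g(\hat x^k)-\epsilon_k$ for all $k\ge1$;*

*c) $\sum_k[f(x^k)-g(x^k)]<\infty$.*

**Proof.** See Appendix A.

The function $g$ is the objective computed from only those dual solutions that SD eventually discovers. Part c) takes the place of the consistency analysis of Higle and Sen (1991). It rests on one observation: whenever the stored dual solutions misprice a new outcome, $V_k$ grows, and this can happen at most $|V|$ times. The stabilization of $V_k$ is already used by Higle and Sen. Turning a bound on mistakes into a bound on expected error is a familiar device in online learning (Littlestone (1989)).

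### 3.2. Convergence of the Incumbents

Let $N_k$ be one plus the number of candidates accepted before iteration $k$.

**Theorem 1.** *Suppose that assumptions 1–4 hold and $\rho_k\ge1$.*

*a) If $\{\rho_k\}$ is bounded, then $f(\hat x^k)\to f^*$ with probability one. Hence, with probability one, every accumulation point of $\{\hat x^k\}$ is optimal. If (1) has a unique solution, (C) holds.*

*b) If $N_k^\gamma/\kappa\le\rho_k\le\kappa N_k$ for some constants $\kappa\ge1$ and $\gamma\in(1/2,1]$, then (C) holds, whether or not the solution is unique.*

**Proof.** See Appendix A.

Part b) gives the full conclusion claimed by Sen and Liu, for their algorithm, once the update of $\rho$ is specified. The simplest choice is to start from $\rho=1$ and add one at each acceptance.

The pathwise argument uses two classical devices, which we derive where they are needed. One is aggregation of the active pieces (Kiwiel (1983), Ruszczyński (1986)). The other is quasi-Fejér monotonicity of the distance to a solution (Ermoliev (1969); see Correa and Lemaréchal (1993) for bundle methods).

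The first corollary shows that the growth condition is sharp among power rules. The second recovers (C) for constant $\rho$ by a small change to the algorithm.

**Corollary 1.** *Let $\rho_k=N_k^\gamma$ with $\gamma\ge0$. Then (C) holds for every instance satisfying assumptions 1–3 and every starting point if and only if $1/2<\gamma\le1$.*

**Corollary 2.** *Suppose that assumptions 1–4 hold and that $\rho_k\ge1$ is bounded. If $k^{-1/3}$ is subtracted from the right side of (5), then (C) holds, whether or not the solution is unique.*

**Proofs.** See Appendix A.

## 4. Conclusions

We return to the questions of section 1, under assumptions 1–4.

1. Is $\rho\ge1$ enough for (C)?
   - No. Every constant $\rho$ fails on an instance with one first-stage variable and two scenarios.

2. What is true when $\rho$ is constant or bounded?
   - With probability one, the whole incumbent sequence approaches the optimal set, although it may continue to move along that set.

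3. How can (C) be secured when the optimum is not unique?
   - It suffices to increase $\rho$ by one at each acceptance. Alternatively, one may keep $\rho$ bounded and require a margin of $k^{-1/3}$ in the incumbent test.

4. Which features of SD does a convergence proof need?
   - Sampling enters only through Lemma 1. The rest uses the boundedness and Lipschitz continuity of the approximations, the optimality condition for (3), the test (5), and the retention of pieces with positive multipliers.

## Appendix A: Proofs

For nonempty $W\subseteq V$, define

$$h_W(x,\omega)=\max_{\pi\in W}\pi^\top[\xi(\omega)-C(\omega)x],$$

$$f^W(x)=c^\top x+E[h_W(x,\tilde\omega)],\qquad F_k^W(x)=c^\top x+\frac1k\sum_{i=1}^kh_W(x,\omega^i).$$

Linear programming duality gives $h_W\le h_V=h$ on $X\times\Omega$, so $f^W\le f^V=f$.

Let $H>0$ bound $|\pi^\top[\xi(\omega)-C(\omega)x]|$ on $V\times\Omega\times X$. Put $L=\|c\|+\sup_{\pi\in V,\,\omega\in\Omega}\|C(\omega)^\top\pi\|$, and let $\mu$ be the diameter of $X$. At iteration $k$, a piece created at iteration $t\le k$ has the form

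$$\frac1k\sum_{i=1}^t\pi_{i,t}^\top[\xi(\omega^i)-C(\omega^i)x],\tag{7}$$

with $t=0$ for the initial piece. Thus all pieces are bounded in absolute value by $H$ on $X$, and $f_k$, $f^W$ and $F_k^W$ are $L$-Lipschitz.

### Proof of Lemma 1

For fixed $x$ and $W$, Hoeffding's (1963) inequality gives

$$P\big(|F_k^W(x)-f^W(x)|>s\big)\le2\exp\big(-ks^2/(2H^2)\big).$$

Apply this with $s=H\sqrt{2(n_1+2)\log(k+1)/k}$ to every $W$ and every point of a $(1/k)$-net of $X$ having $O(k^{n_1})$ points. The total failure probability is $O(k^{-2})$. By the Borel–Cantelli lemma and Lipschitz continuity, there is almost surely a constant $B$ such that $|F_k^W-f^W|\le\epsilon_k$ on $X$ for all $k$ and $W$.

The sets $V_k$ increase within the finite set $V$, so they eventually equal some set $V_\infty$. Put $g=f^{V_\infty}$.

a) The $i$th summand in (7) is at most $h(x,\omega^i)$, and $h\ge0$. Hence $f_k\le F_k^V\le f+\epsilon_k$.

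b) Since $\hat x^k\in\{x^k,\hat x^{k-1}\}$, (4) gives $f_k(\hat x^k)\ge F_k^{V_k}(\hat x^k)$. This proves b) once $V_k=V_\infty$. Enlarging $B$ covers the finitely many earlier $k$.

c) For $k\ge2$, let $Z_k=h(x^k,\omega^k)-h_{V_{k-1}}(x^k,\omega^k)\in[0,2H]$. If $Z_k>0$, then $\pi_k\notin V_{k-1}$. Therefore $\sum_kZ_k\le2H|V|$. Since $\omega^k$ is independent of $(x^k,V_{k-1})$,

$$E\sum_{k\ge2}\big[f(x^k)-f^{V_{k-1}}(x^k)\big]=E\sum_{k\ge2}Z_k\le2H|V|.$$

The non-negative series on the left is therefore almost surely finite. Its terms eventually equal $f(x^k)-g(x^k)$. ■

### Proof of Theorem 1

Fix a sample path on which Lemma 1 holds, and let $z\in X^*$ be arbitrary. The optimality condition for (3) is

$$f_{k-1}(x^k)-f_{k-1}(x)\le\rho_k(x^k-\hat x^{k-1})^\top(x-x^k)\qquad\text{for all }x\in X.$$

Taking $x=\hat x^{k-1}$ and using Lipschitz continuity, we obtain

$$\rho_k\|x^k-\hat x^{k-1}\|^2\le\delta_k\le L\|x^k-\hat x^{k-1}\|,\qquad\text{so}\qquad 0\le\delta_k\le L^2/\rho_k.\tag{8}$$

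Taking $x=z$ and using Lemma 1 a) and b), we obtain for $k\ge2$

$$g(\hat x^{k-1})-f^*-2\epsilon_{k-1}\ \le\ \delta_k+\rho_k(x^k-\hat x^{k-1})^\top(z-x^k)\ \le\ \delta_k+\mu\sqrt{\rho_k\delta_k}.\tag{9}$$

**Case 1: finitely many acceptances.** Suppose that every candidate from iteration $k_0$ on is rejected, and let $\hat x$ be the final incumbent. Under either a) or b), $\{\rho_k\}$ is then bounded. We show that $\hat x\in X^*$.

Let $k\ge k_0$, and let $v_k$ be the optimal value of (3). The values $v_k$ are bounded, because $\min_Xf_{k-1}\le v_k\le f_{k-1}(\hat x)$. The multipliers $\theta_j$ of the pieces in (3) are non-negative and sum to one. Put $a_k(x)=c^\top x+\sum_j\theta_jh_{j,k-1}(x)$. By the Karush–Kuhn–Tucker conditions, $x^k$ minimizes $a_k(x)+\frac{\rho_k}2\|x-\hat x\|^2$ over $X$, with value $v_k$.

Pieces with $\theta_j>0$ are kept and multiplied by $1-1/k$, so $f_k\ge a_k-H/k$ on $X$. Using $\rho_{k+1}\ge\rho_k\ge1$ and strong convexity,

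$$v_{k+1}\ \ge\ a_k(x^{k+1})+\frac{\rho_k}2\|x^{k+1}-\hat x\|^2-\frac Hk\ \ge\ v_k+\frac12\|x^{k+1}-x^k\|^2-\frac Hk.$$

Summing gives $\sum_{k=k_0}^n\|x^{k+1}-x^k\|^2=O(\log n)$. By the Cauchy–Schwarz inequality, $\sum_{k=k_0}^n\|x^{k+1}-x^k\|=o(n)$.

Since $x^k$ is rejected, $f_k(\hat x)-f_k(x^k)\le r\delta_k$. Hence

$$\delta_{k+1}=f_k(\hat x)-f_k(x^{k+1})\le r\delta_k+L\|x^{k+1}-x^k\|.\tag{10}$$

Summing again gives $(1-r)\sum_{k=k_0}^n\delta_k=o(n)$, so $\delta_k\to0$ along a subsequence. Along it, (9) yields $g(\hat x)\le f^*$, and (8) yields $x^k\to\hat x$. Lemma 1 c) and continuity now give $f(\hat x)=g(\hat x)\le f^*$.

**Case 2: infinitely many acceptances.** Let $k_1<k_2<\cdots$ be the accepting iterations. Put $w_\ell=x^{k_\ell}$ and $u_\ell=f(w_\ell)-f^*\ge0$. For $\ell\ge2$ we have $\hat x^{k_\ell-1}=w_{\ell-1}$, and we define

$$e_\ell=2\epsilon_{k_\ell-1}+(f-g)(w_{\ell-1})+(f-g)(w_\ell).$$

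The last two terms are summable by Lemma 1 c). The first is at most $2\epsilon_{\ell-1}$, because $\epsilon_k$ decreases. In particular, $e_\ell\to0$. The test (5), with Lemma 1 a) and b), gives

$$r\delta_{k_\ell}\le u_{\ell-1}-u_\ell+e_\ell.\tag{11}$$

a) The sequence $\{u_\ell\}$ is bounded. Choose a subsequence along which $u_\ell\to\bar u:=\limsup_\ell u_\ell$. Along it, the right side of (11) has upper limit at most $\bar u-\bar u=0$, so $\delta_{k_\ell}\to0$. By (11) and (9), along the same subsequence,

$$u_\ell\le u_{\ell-1}+e_\ell\le\delta_{k_\ell}+\mu\sqrt{\rho_{k_\ell}\delta_{k_\ell}}+2e_\ell\to0.$$

Thus $\bar u=0$. The other claims in a) follow because $X$ is compact and $f$ is continuous.

b) Insert

$$2(w_\ell-w_{\ell-1})^\top(z-w_\ell)\le\|w_{\ell-1}-z\|^2-\|w_\ell-z\|^2$$

into the first inequality of (9). This gives

$$\|w_\ell-z\|^2\le\|w_{\ell-1}-z\|^2-\frac{2u_{\ell-1}}{\rho_{k_\ell}}+s_\ell,\qquad s_\ell:=\frac{2(\delta_{k_\ell}+e_\ell)}{\rho_{k_\ell}}.\tag{12}$$

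Here $\ell^\gamma/\kappa\le\rho_{k_\ell}\le\kappa\ell$. By (8), $s_\ell$ is at most a summable term plus $O(\ell^{-2\gamma}+\ell^{-\gamma}\epsilon_{\ell-1})$. Since $\gamma>1/2$, we have $\sum s_\ell<\infty$.

By (12), $\|w_\ell-z\|^2+\sum_{j>\ell}s_j$ is non-increasing. Hence $\|w_\ell-z\|$ converges for every $z\in X^*$. Summing (12) also gives $\sum u_{\ell-1}/\ell<\infty$, so $\liminf u_\ell=0$. Some accumulation point of $\{w_\ell\}$ is therefore optimal. Taking this point as $z$, we conclude that $\|w_\ell-z\|\to0$. ■

**Remark 2.** Retention of pieces is used only in Case 1, and only up to an error $O(1/k)$. The proof therefore also covers implementations that overwrite the previous incumbent piece, provided that ties in (4) are broken by a fixed order on $V$. Once $V_k$ and the incumbent stop changing, successive incumbent pieces differ by at most $2H/k$ on $X$.

### Proof of Proposition 1

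Put $\sigma_i=\omega^i/2$, so that $S_k=\sigma_1+\dots+\sigma_k$ is a simple symmetric random walk. For every $x\in X$, the unique optimal dual solution at $(x,\omega^i)$ is $\sigma_i$, and $h(x,\omega^i)=2-\sigma_ix$. Since $\sigma_i\in V_k$ for $i\le k$, both new pieces (4) equal the full sample average. The old pieces (7) lie below it on $X$. Therefore, for $k\ge1$,

$$f_k(x)=2-\frac{S_k}{k}x\ \text{ on }X,\qquad x^{k+1}=\Pi\Big(\hat x^k+\frac{S_k}{k\rho_{k+1}}\Big),\tag{13}$$

where $\Pi$ is the projection onto $[-1,1]$.

Let $\mathcal E_n$ be the event that $S_k\ge6\kappa\sqrt n$ for all $k\in[n,2n]$. Kolmogorov's maximal inequality gives $P(\max_{j\le n}|S_{n+j}-S_n|\ge2\sqrt n)\le1/4$. By independence of the increments,

$$P(\mathcal E_n)\ge\tfrac34\,P\big(S_n\ge(6\kappa+2)\sqrt n\big).$$

The right side has a positive limit by the central limit theorem. Hence the event that infinitely many $\mathcal E_n$ occur has positive probability. This event is invariant under finite permutations of the i.i.d. variables $\sigma_i$, and every such event has probability zero or one (Hewitt and Savage (1955)). Its probability is therefore one.

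Suppose that $\mathcal E_n$ occurs with $n$ large, and let $n\le k<2n$. If $\hat x^k=1$, then (13) gives $\hat x^{k+1}=1$. Otherwise $x^{k+1}>\hat x^k$, and test (5) reads $S_{k+1}/(k+1)>rS_k/k$. The test is passed, because

$$\frac{S_{k+1}/(k+1)}{S_k/k}\ge\Big(1-\frac1{6\kappa\sqrt n}\Big)\frac n{n+1}>r.$$

Moreover,

$$\frac{S_k}{k\rho_{k+1}}\ge\frac{6\kappa\sqrt n}{2n\cdot\kappa\sqrt{2n}}>\frac2n.$$

Thus $\hat x^{k+1}\ge\min\{1,\hat x^k+2/n\}$ for $n$ consecutive iterations, which forces $\hat x^{2n}=1$. By symmetry, the value $-1$ also occurs infinitely often with probability one. ■

### Proof of Corollary 1

For $1/2<\gamma\le1$, apply Theorem 1 b). For $\gamma\le1/2$, we have $\rho_k\le\sqrt k$, so Proposition 1 applies. For $\gamma>1$, take $X=[0,R]$, $c=1$, $d=C=0$, $D=\xi=1$ and $\hat x^0=R$, where $R>\sum_{\ell\ge1}\ell^{-\gamma}$. Then $f(x)=x$ and $L=1$. By (8), the $\ell$th accepted step has length at most $\ell^{-\gamma}$. The incumbents therefore stay bounded away from the optimum $0$. ■

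### Proof of Corollary 2

Lemma 1 does not depend on the incumbent test. In Case 1 of the proof of Theorem 1, the right side of (10) gains the term $k^{-1/3}$. Its partial sums are $o(n)$, so the argument is unaffected.

In Case 2, the left side of (11) gains the term $k_\ell^{-1/3}$, so the proof of a) still gives $u_\ell\to0$. For large $k$ we have $2\epsilon_{k-1}\le\frac12k^{-1/3}$. Summing the strengthened (11) therefore gives

$$\sum_\ell\big(r\delta_{k_\ell}+\tfrac12k_\ell^{-1/3}\big)<\infty.$$

It follows that $\sum e_\ell<\infty$ and $\sum s_\ell<\infty$. By (12), $\|w_\ell-z\|$ converges for every $z\in X^*$. Any accumulation point of $\{w_\ell\}$ is optimal, and taking it as $z$ proves convergence. ■

## References

Birge, J. R., H. Lu, B. Zhou. 2023. On the convergence of L-shaped algorithms for two-stage stochastic programming. arXiv:2309.01244.

Correa, R., C. Lemaréchal. 1993. Convergence of some algorithms for convex minimization. *Mathematical Programming* **62** 261–275.

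Ermoliev, Yu. M. 1969. On the method of generalized stochastic gradients and quasi-Fejér sequences. *Cybernetics* **5** 208–220.

Hewitt, E., L. J. Savage. 1955. Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society* **80** 470–501.

Higle, J. L., S. Sen. 1991. Stochastic decomposition: An algorithm for two-stage linear programs with recourse. *Mathematics of Operations Research* **16**(3) 650–669.

Higle, J. L., S. Sen. 1994. Finite master programs in regularized stochastic decomposition. *Mathematical Programming* **67** 143–168.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Kiwiel, K. C. 1983. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming* **27** 320–341.

Kong, W. 2026. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074.

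Littlestone, N. 1989. From on-line to batch learning. *Proceedings of the Second Annual Workshop on Computational Learning Theory* 269–284.

Liu, J., S. Sen. 2020. Asymptotic results of stochastic decomposition for two-stage stochastic quadratic programming. *SIAM Journal on Optimization* **30**(1) 823–852.

Ruszczyński, A. 1986. A regularized decomposition method for minimizing a sum of polyhedral functions. *Mathematical Programming* **35** 309–333.

Sen, S., Y. Liu. 2016. Mitigating uncertainty via compromise decisions in two-stage stochastic linear programming: Variance reduction. *Operations Research* **64**(6) 1422–1437. Statements and numbering cited here refer to the manuscript version, titled without the subtitle. We have not compared it with the journal text.

Yakowitz, D. S. 1994. A regularized stochastic decomposition algorithm for two-stage stochastic linear programs. *Computational Optimization and Applications* **3** 59–81.
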